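# A SQUARE-ROOT LAW FOR FAIRNESS COMPOSITION: AUDITING RANDOMLY STAFFED COMMITTEES WITH BOUNDED LEAKAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Majority over $m$ fixed agents can violate demographic parity even when every set of $cm$ agents is jointly fair, for a constant $c>0$. We prove that much smaller audits suffice when the $m$ seats are filled by independent draws from a pool and the system learns about their holders only through their messages. Suppose each seat's speech is at most $q\ge2$ times as likely as under a reference speaker, as when it sends at most $\log_2 q$ bits. If the gap is at most $\tau$ whenever the system is staffed from at most $d\le mq$ agents, then the gap with the full pool is at most
$$C\exp\left(-\frac{c\,d\min\{d,\log(1/\tau)\}}{mq\log^3(mq)}\right).$$
The coordinator, the interaction, and the dependence among agents are arbitrary. Exact audits of order $\widetilde O(\sqrt{mq})$ therefore guarantee any fixed small gap. For $q$ a power of two, $q\lesssim m/\log m$, and $d\lesssim m/\log q$, the required order and tolerance are optimal up to logarithmic factors in $d$ and $\log(1/\tau)$. The proof gives one explicit formula that reconstructs the committee's transcript law from those of small teams. It also shows that $\widetilde O(\sqrt m+m/\log n)$ runs on each of $n$ cases suffice, and are needed up to logarithms, to estimate to constant accuracy how much of a coordinator's disparity is due to dependence.

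## 1 INTRODUCTION

A composition theorem lets an auditor examine small parts of a system and draw a conclusion about the whole. For demographic parity, the known results point the other way (Dwork & Ilvento, 2019). Anonymous (2027) shows that every threshold vote over at least two individually fair agents can have a gap of at least $1/2$. Auditing pairs does not improve odd majority, and a monotone coordinator is robust only if it nearly amounts to selecting one agent or a constant. By that paper's duality and the degree bound of Paturi (1992), majority over $m$ fixed agents needs joint audits of order $\Omega(m)$.

Many committees are not fixed. Juries are drawn from a list, annotators from a crowd, and model instances from an ensemble. Random staffing alone does not give fairness. Take three agents that each approve one third of both groups, with coinciding approvals in group 0 and disjoint approvals in group 1. Filling three seats at random and applying OR gives approval rates $1/3$ and $19/27$.

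Random staffing does change how large an audit must be. We ask how many distinct agents must be examined together to certify a committee of $m$ seats, without modifying its coordinator or its debate. With short messages, the answer is about $\sqrt m$. Our contributions are as follows.

- **Composition.** For independently staffed committees with leakage $q$, exact fairness of teams of size $\widetilde O(\sqrt{mq})$ implies approximate fairness of the whole system (Theorem 1). Larger teams allow a larger audit tolerance. The bound does not depend on the size of the pool or the number of rounds.
- **Universal extrapolation.** The transcript law of such a committee is close to a signed combination of the laws obtained with teams of sizes $1,\dots,d$. The coefficients do not depend on the pool or on the protocol beyond $m$ and $q$ (Theorem 2).
- **Near-optimality.** One-round protocols show that the tradeoff among seats, message length, order, and tolerance is necessary up to logarithms, in the range stated in Theorem 3.
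- **Fewer reruns.** The unbiased dependence audit of Anonymous (2027) needs at least $m$ runs per case. For constant accuracy with $n$ cases, the worst-case number is $\widetilde\Theta(\sqrt m+m/\log n)$ (Theorem 4).

## 2 RELATED WORK

**Bounded indistinguishability.** Two groups that pass all exact joint audits of order $d$ form a $d$-wise indistinguishable pair in the sense of Bogdanov et al. (2016). The closest earlier result is due to Bogdanov et al. (2019). For exchangeable bit strings of length at least $64m$, exact agreement on $d$ coordinates implies distance $O(m^{3/2})e^{-\Omega(d^2/m)}$ on $m$ coordinates. Williamson (2021; 2026) refines these bounds and treats inexact agreement. In our terms, these results concern one vote on one common question, which reduces to univariate approximation. There they are sharper than ours in the exponent and allow sampling without replacement. Our agents answer different and adaptively chosen questions, so the approximation problem has unbounded dimension.

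**Populations of parameters and bias reduction.** Tian et al. (2017) and Vinayak et al. (2019) estimate a distribution of scalar success probabilities from $R$ trials on each of $n$ individuals. Their rates $1/R$ and $1/\sqrt{R\log n}$ are the one-dimensional precedents of Theorem 4. Cancelling bias by combining sample sizes is the classical jackknife idea; see Jiao & Han (2020) and Koltchinskii & Li (2023) for smooth functionals. Our team weights are those of the Bayesian bootstrap (Rubin, 1981).

**Constrained inference.** Acharya et al. (2020) prove lower bounds for distribution testing under communication and privacy constraints. Brennan et al. (2021) relate statistical queries to low-degree likelihood ratios against a reference distribution. Corollary 1 instead approximates a protocol by one polynomial over the entire simplex. Our proof uses the transition law of Feller's (1951) branching diffusion, a penalized sum in the style of Shtarkov (1987), and an induction over derivatives resembling the capacity method of Gurvits (2008).

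## 3 SETTING AND COMPOSITION BOUNDS

A *subject* $S$ belongs to a group $A\in\{0,1\}$. It includes everything fixed before staffing: the evidence, public randomness, and the agents' persistent states. Its law in each group is arbitrary, so the agents may be arbitrarily dependent.

Given $S$, each agent in a finite pool $\Omega$ has a *policy*, which specifies a distribution of the next message for every seat and history. A protocol has $m$ seats and finitely many transcripts. The subject and the history determine which seat speaks next and when to stop. The coordinator accepts transcript $y$ with probability $h(y)$, which may also depend on $S$. The identities of the seat holders enter only through their messages. An agent holding several seats acts through copies that are independent given $S$.

For fixed $S$ and seat holders $x_1,\dots,x_m$, transcript $y$ has probability $\prod_i\ell_{i,y}(x_i)$. Here $\ell_{i,y}(x)$ is the product of the probabilities that $x$ assigns to seat $i$'s messages along $y$.

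**Definition 1** (Leakage). The protocol has *leakage at most $q\ge2$* if, for each subject, some reference policy $*$ satisfies
$$\ell_{i,y}(x)\le q\,\ell_{i,y}(*)\qquad\text{for all }i,\ y,\ x\in\Omega .$$

If each seat sends at most $\log_2q$ bits in total, a speaker who flips coins is such a reference. A debate with three rounds of binary votes thus has $q=8$. Long messages also qualify when each agent's whole speech has likelihood at most $q$ times that under a common base model. This includes local differential privacy with parameter $\log q$.

Throughout,
$$M=mq,\qquad L=2+\log M,$$
logarithms are natural, and $c,C>0$ are absolute constants that may change between statements.

Let $\pi_P$ be the transcript law when the seats are filled by independent draws from a law $P$ on $\Omega$. A *random team of size $k$* consists of independent $X_1,\dots,X_k\sim P$ and independent weights $(W_1,\dots,W_k)$ uniform on the simplex. Put
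$$\pi^{(k)}=\mathbb E\,\pi_W,\qquad W=\sum_{j\le k}W_j\delta_{X_j}.$$
This is the same $m$-seat protocol, staffed from the team alone. Let $D$ and $D^{(k)}$ be the signed differences between the groups' acceptance rates under $\pi_P$ and $\pi^{(k)}$.

**Definition 2** (Team audit). The system *passes the $(d,\tau)$ audit* if $|D^{(k)}|\le\tau$ for $k=1,\dots,d$.

The audit involves only $d$ numbers. It is passed if every staffing law supported on at most $d$ agents has gap at most $\tau$. When the protocol sees the subject only through messages, it is also passed if the joint policies of any $d$ agents have laws within total variation $\tau$ across groups.

**Theorem 1** (Composition). *Suppose that an independently staffed $m$-seat system has leakage at most $q$ and passes the $(d,\tau)$ audit, where $1\le d\le M$ and $0\le\tau\le1$. Then*
$$\boxed{|D|\le C\exp\left(-\frac{c\,d\,\min\{d,\log(1/\tau)\}}{ML^3}\right).}\tag{1}$$

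This follows from a statement about each individual subject.

**Theorem 2** (Universal extrapolation). *Let $d\le M$ and $1\le t\le d/4$ be integers. There are explicit reals $c_1,\dots,c_d$, depending only on $(m,q,d,t)$, with $\sum_k|c_k|\le22^t$ and the following property. For every subject, every $m$-seat protocol with leakage at most $q$, and every $P$,*
$$\Big\|\pi_P-\sum_{k=1}^dc_k\pi^{(k)}\Big\|_1\le110\exp\left(-\frac{c\,td}{ML^3}\right).\tag{2}$$

*Proof sketch.* Staff the committee from a team of Poisson size with mean $1/z$. Up to a scalar weight, its transcript law is an analytic function $f(z)$ with $f(0)=\pi_P$. Teams of size at most $d$ essentially determine $f$ on $[8/d,\infty)$. We show that $f$ is bounded on a disc of radius about $1/M$, and that in the right half-plane it grows only like $\exp(M/\operatorname{Re}(1/z))$, up to logarithms in the exponent. Each of $t$ interpolation nodes near $1/d$ then reduces the error at zero by a factor of about $e^{-d/M}$. The main step bounds complex derivatives by a log-concave majorant, at an additive cost per seat that can be summed over adaptive transcripts. Appendix A gives the complete proof.

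*Proof of Theorem 1.* Take $t=\lfloor\min\{d,\log(1/\tau)\}/4\rfloor$. If $t=0$, the bound is trivial for suitable constants. Otherwise, pair (2) with $h$ and average over the subjects of each group. Since the coefficients are universal,
$$|D|\le22^t\tau+220\exp(-c\,td/(ML^3)).$$
The first term is at most $22^te^{-4t}\le e^{-0.9t}$, which is absorbed because $d\le M$. □

Each $\pi^{(k)}$ is a polynomial of degree $k$ in $P$. Taking $t=\lfloor d/4\rfloor$ gives a consequence outside fairness.

**Corollary 1** (A polynomial method for interactive protocols). *Let $d\le M$. The acceptance probability of an $m$-seat protocol with leakage at most $q$ is within $Ce^{-cd^2/(ML^3)}$ of a polynomial of degree at most $d$ in $P$, uniformly on the simplex. If two priors on $P$ induce the same law of $d$ samples, they induce transcript laws within total variation $Ce^{-cd^2/(ML^3)}$.*

Thus an exact moment-matching construction against $d$ unrestricted samples automatically gives a lower bound of $\widetilde\Omega(d^2/q)$ participants for interactive protocols with leakage $q$.

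**Theorem 3** (The tradeoff is necessary). *Let $q\ge2$ be a power of two and let $r\ge1$ be an integer with $r^2\le m/(10q\log q)$. There is a uniformly staffed one-round system with $\log_2q$ bits per seat and $|D|\ge0.9$ in which the messages of any $d$ agents have:*

1. *the same law in both groups, if $d<qr/2$;*
2. *laws within total variation $e^{-qr/2}$, if $d\le m/(1000\,r\log q)$.*

*Consequently, for $10q\log q\le m$ and $d\le m/(1000\log q)$, the $(d,\tau)$ audit guarantees a gap below $0.9$ only if*
$$d\,\min\{d,\log(1/\tau)\}\ge c\,M/\log q.\tag{3}$$

The same quantity appears in (1) and (3). For exact audits the critical order is $\widetilde\Theta(\sqrt{mq})$, so each additional bit per seat multiplies it by about $\sqrt2$. Appendix B gives the construction.

## 4 AUDITING DEPENDENCE WITH FEW RUNS

Theorem 2 also applies to a committee with fixed members, because its repeated runs form a pool. Consider the design of Anonymous (2027, Section 4). There are $n$ i.i.d. cases, each with two group variants. For each case and variant we observe $R$ conditionally i.i.d. action vectors in $\{0,1\}^m$, with arbitrary dependence within a run.

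Let $p_a$ be the vector of agent rates for a case's variant $a$. For $h:\{0,1\}^m\to[0,1]$, let $\bar h(p)$ be its mean under independent actions with rates $p$. The disparity that would remain without within-case dependence is
$$D_{\rm marg}=\mathbb E\,[\bar h(p_1)-\bar h(p_0)].$$

**Theorem 4** (Runs needed to separate the two sources of disparity). *Let $R\le m$ and $L=2+\log(2m)$. There is an estimator, using at most $R$ evaluations of $h$ per case and variant, such that for every $h$ and every data law,*
$$\mathbb E\,|\widehat D_{\rm marg}-D_{\rm marg}|\le C\exp\left(-\frac{c\,R\min\{R,\log n\}}{mL^3}\right).\tag{4}$$
*Conversely, error at most $0.4$ with probability at least $2/3$, for every $h$ and every data law, requires $R\min\{R,\log(3n)\}\ge cm$.*

*Proof of (4).* Fix a case and variant. Take $\Omega=\{0,1\}^m$, let $P$ be the law of one run, and let seat $i$ announce coordinate $i$ of its holder. Then $q=2$ and the acceptance probability is $\bar h(p)$.

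For each $k\le R$, draw uniform simplex weights on the first $k$ runs. Assemble a vector by taking each coordinate from an independently chosen run with those weights, and call the value of $h$ on it $H_k$. Then $H_k$ is unbiased for the acceptance probability under $\pi^{(k)}$.

Use Theorem 2 with $d=R$ and $t=\lfloor\min\{R,\frac12\log n\}/4\rfloor$, outputting zero if $t=0$. Compute $\sum_kc_kH_k$ for both variants, subtract, and average over cases. The bias is at most twice the right side of (2). The standard deviation is at most $2\cdot22^t/\sqrt n\le2e^{-0.9t}$. □

Appendix B proves the converse. The observed disparity can be estimated at rate $n^{-1/2}$, so (4) also holds for the dependence residual. It covers coordinators such as parity, which have no low-degree approximation on the cube.

## 5 DISCUSSION AND LIMITATIONS

Local audits cannot certify a fixed majority committee. Under independent staffing and constant leakage, exact audits of roughly square-root order certify any coordinator and any pattern of debate. This is a certificate rather than a repair: the teams must actually pass.

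The restrictions matter. Revealing a seat holder's identity counts as leakage. Unrestricted free-text rationales make $q$ very large, and Theorem 3 shows that about $\log_2m$ bits per seat already remove the saving. At order near $\sqrt M$ the tolerance must be exponentially small. For inverse-polynomial tolerance and constant $q$, the necessary order is nearly linear. The audit reduces the number of distinct agents or runs, not the length of a debate. The constants are not optimized, and we report no experiments. We do not know whether interaction makes some of the logarithmic factors necessary.

## A PROOF OF UNIVERSAL EXTRAPOLATION

Fix the subject and restrict $\Omega$ to the support of $P$. Write $\langle Q,a\rangle=\sum_xQ(x)a(x)$, and let $\partial_a$ be the derivative in direction $a$. Scalar functions act on vectors coordinatewise. We use $M\ge2m$ and $L>2$ throughout.

### A.1 AN ANALYTIC FAMILY OF TRANSCRIPT LAWS

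Set
$$\omega_y=\prod_iq\,\ell_{i,y}(*),\qquad a_{i,y}=\frac{\ell_{i,y}}{q\,\ell_{i,y}(*)}\in[0,1]^\Omega,$$
discarding transcripts with $\omega_y=0$, which never occur. Transcript probabilities sum to one for every assignment of seats to $\Omega\cup\{*\}$. Hence, for $Q\ge0$ and $\delta\ge0$,
$$\sum_y\omega_y\prod_i(\langle Q,a_{i,y}\rangle+\delta)=(\langle Q,\mathbf 1\rangle+q\delta)^m\le e^{m(\langle Q,\mathbf 1\rangle-1)+M\delta}.\tag{5}$$
This is the only property of the protocol that the estimates use.

Define
$$G_y(Q)=\omega_ye^{m(1-\langle Q,\mathbf 1\rangle)}\prod_i\langle Q,a_{i,y}\rangle,\qquad \Phi_z(\psi)=\exp\Big\langle P,\frac{\psi}{1-z\psi}\Big\rangle,$$
$$f_y(z)=\omega_ye^m\,(\partial_{a_{1,y}}\cdots\partial_{a_{m,y}}\Phi_z)(-m\mathbf 1).$$
The vector $f=(f_y)_y$ is analytic for $z\ne-1/m$, and $f(0)=\pi_P$. Whenever $\Phi_z(\psi)=\mathbb Ee^{\langle Q,\psi\rangle}$ for a random vector $Q$ and all $\psi$ near $-m\mathbf 1$, differentiation gives $f_y(z)=\mathbb EG_y(Q)$.

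For real $s>0$, this holds with $Q=s\sum_{j\le N}E_j\delta_{X_j}$. Here $N\sim\mathrm{Poisson}(1/s)$, the $E_j$ are standard exponentials, and $X_j\sim P$, all independent. Given $N=k$, the normalized weights are uniform on the simplex and independent of $\Gamma_k=\sum_{j\le k}E_j$. Therefore
$$f(s)=\sum_{k\ge1}\alpha_k(s)\pi^{(k)},\qquad\alpha_k(s)=\Pr(N=k)\,\mathbb E\big(s\Gamma_ke^{1-s\Gamma_k}\big)^m.\tag{6}$$
Since $0\le\alpha_k(s)\le\Pr(N=k)$, the Poisson tail bound gives
$$\sum_k\alpha_k(s)\le1,\qquad\sum_{k>d}\alpha_k(s)\le(e/8)^d\le e^{-d}\quad\text{for }s\ge8/d.\tag{7}$$

### A.2 A MAJORANT THAT SURVIVES DIFFERENTIATION

**Lemma 1.** *If $g$ is entire, $\mu\ge0$, and $|g(\eta)|\le\exp(\mu(e^{\operatorname{Re}\eta}-1))$ for all $\eta$, then $|g(0)|\le1$ and $|g'(0)|\le\mu+13$.*

*Proof.* The first claim is immediate. For $\mu\le4$, Cauchy's estimate on $|\eta|=1/4$ gives $|g'(0)|\le4\exp(4(e^{1/4}-1))<13$.

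For $\mu>4$, write $\Psi(\eta)=e^{-\mu\eta}g(\eta)=\sum_j\Psi_j\eta^j$. On $|\eta|\le1$ we have $|\Psi(\eta)|\le e^{\mu|\eta|^2}$. Cauchy's estimate at radius $\mu^{-1/2}$ gives $|\Psi_j|\le e\mu^{j/2}$. Consequently,
$$|g'(0)|=\mu\Big|\Psi(1/\mu)-\sum_{j\ge2}\Psi_j\mu^{-j}\Big|\le\mu e^{1/\mu}+2e\le\mu+8.\qquad\square$$

For a scale $K>0$, consider the convex conjugate pair
$$I(Q)=K\sum_x\Big(Q(x)\log\frac{Q(x)}{P(x)}-Q(x)+P(x)\Big),\qquad\Lambda(\psi)=K\langle P,e^{\psi/K}-1\rangle.$$
Given $a_i\in[0,1]^\Omega$ and offsets $b_i>0$, define for real $\psi$
$$V(\psi)=\max_{Q\ge0}\ e^{\langle Q,\psi\rangle-I(Q)}\prod_i(b_i+\langle Q,a_i\rangle).$$

**Lemma 2** (Majorant).

*(a) For every real $\psi$ there is $\psi^*\ge\psi$ such that every $Q\in\mathbb R^\Omega$ with all $b_i+\langle Q,a_i\rangle\ge0$ satisfies*
$$e^{\langle Q,\psi\rangle}\prod_i(b_i+\langle Q,a_i\rangle)\le V(\psi)\,e^{\langle Q,\psi^*\rangle-\Lambda(\psi^*)}.$$

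*(b) Let $\Phi$ be entire on $\mathbb C^\Omega$ with $|\Phi(\psi)|\le e^{\Lambda(\operatorname{Re}\psi)}$, and let $b_i=b_i'+13/K$ with $b_i'\ge0$. Then*
$$\Big|\prod_i(b_i'+\partial_{a_i})\,\Phi(\psi)\Big|\le V(\operatorname{Re}\psi).$$

*(c) Let $B\ge0$ be a vector and $\delta>0$. Let $V_y$ be the majorant with $a_i=a_{i,y}$ and $b_i=\langle B,a_{i,y}\rangle+\delta$. Then*
$$\sum_y\omega_ye^{m(1-\langle B,\mathbf 1\rangle)}V_y(-m\mathbf 1)\le e^{M(\delta+1/K)}.$$

*Proof.* (a) The maximum is attained because $I$ grows superlinearly. A maximizer $Q^*$ is positive because $I$ has derivative $-\infty$ at the boundary. The first-order condition reads
$$Q^*=Pe^{\psi^*/K},\qquad\psi^*=\psi+\sum_i\frac{a_i}{b_i+\langle Q^*,a_i\rangle}.$$
In particular, $I(Q^*)=\langle Q^*,\psi^*\rangle-\Lambda(\psi^*)$. Apply $u\le u^*e^{(u-u^*)/u^*}$ to each factor, with $u^*$ its value at $Q^*$.

(b) We induct on the number of factors. Let $\Phi_k$ and $V_k$ use the first $k$ of them. The case $k=0$ is the hypothesis, since $V_0=e^\Lambda$.

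Fix $\psi$, and let $Q^*,\psi^*$ correspond to $V_k(\operatorname{Re}\psi)$. Put $a=a_{k+1}$ and $\mu=K\langle Q^*,a\rangle$. For real $\eta$, part (a) and conjugacy give
$$\frac{V_k(\operatorname{Re}\psi+K\eta a)}{V_k(\operatorname{Re}\psi)}\le e^{\Lambda(\psi^*+K\eta a)-\Lambda(\psi^*)}=e^{K\langle Q^*,e^{\eta a}-1\rangle}\le e^{\mu(e^\eta-1)}.$$
The last step uses convexity and $0\le a\le1$. Lemma 1 therefore applies to $g(\eta)=\Phi_k(\psi+K\eta a)/V_k(\operatorname{Re}\psi)$, and
$$|\Phi_{k+1}(\psi)|\le V_k(\operatorname{Re}\psi)\big(b'_{k+1}+\langle Q^*,a\rangle+13/K\big)\le V_{k+1}(\operatorname{Re}\psi).$$
The final inequality evaluates the maximum defining $V_{k+1}$ at $Q^*$.

(c) Under $\mathbb E_Q$, let $\Pi$ have independent coordinates $K^{-1}\mathrm{Poisson}(KQ(x))$. The relative entropy of this law from the one under $\mathbb E_P$ is $I(Q)$.

For $b>0$ and $a\in[0,1]^\Omega$, put $Y=b+\langle\Pi,a\rangle$. The Poisson identity $\mathbb E[Ng(N)]=\mathbb EN\cdot\mathbb Eg(N+1)$ gives
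$$1=\mathbb E_Q\frac bY+\sum_xQ(x)a(x)\,\mathbb E_Q\frac1{Y+a(x)/K}\ge(b+\langle Q,a\rangle)\,\mathbb E_Q\frac1{Y+1/K}.$$
By Jensen's inequality, $\mathbb E_Q\log(Y+1/K)\ge\log(b+\langle Q,a\rangle)$. The Gibbs inequality $\log\mathbb E_PF\ge\mathbb E_Q\log F-I(Q)$, maximized over $Q$, now yields
$$V_y(-m\mathbf 1)\le\mathbb E_P\Big[e^{-m\langle\Pi,\mathbf 1\rangle}\prod_i\big(\langle B+\Pi,a_{i,y}\rangle+\delta+1/K\big)\Big].$$
Multiply by $\omega_ye^{m(1-\langle B,\mathbf 1\rangle)}$, sum over $y$, and apply (5) to $B+\Pi$. □

### A.3 GROWTH IN THE RIGHT HALF-PLANE

**Lemma 3.** *For $\operatorname{Re}z>0$, put $\rho=\operatorname{Re}(1/z)$, $T=|z|/\operatorname{Re}z$, and $\kappa=2\log(6(1+\rho)T^2)$. Then*
$$\|f(z)\|_1\le\exp(1+42\kappa M/\rho).$$

*Proof.* Let $\nu(dw)=z^{-2}e^{-w/z}dw$ on $(0,\infty)$, so that $|\nu|(dw)=\rho^2T^2e^{-\rho w}dw$. For $v=\operatorname{Re}\zeta<\rho$,
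$$\lambda(\zeta):=\frac\zeta{1-z\zeta}=\int(e^{w\zeta}-1)\,\nu(dw).$$
Split $\lambda=\lambda_\le+\lambda_>$ at $w=\kappa/\rho$, and take $K=\rho/(3\kappa)\le\rho/4$. The function $\lambda_\le$ is entire. We claim that for every $\zeta\in\mathbb C$,
$$\operatorname{Re}\lambda_\le(\zeta)\le K(e^{v/K}-1)+\tfrac12.\tag{8}$$

Suppose first that $v\le\rho/2$. Then $|\lambda_>(\zeta)|\le3\rho T^2e^{-\kappa/2}\le1/2$. Write $\lambda(\zeta)=z^{-2}/(z^{-1}-\zeta)-z^{-1}$. The point $1/(z^{-1}-\zeta)$ lies on the circle whose center and radius both equal $1/(2(\rho-v))$. Since $\operatorname{Re}z^{-2}+|z|^{-2}=2\rho^2$,
$$\operatorname{Re}\lambda(\zeta)\le\frac{\rho^2}{\rho-v}-\rho=\frac{v\rho}{\rho-v}\le K(e^{v/K}-1).$$
For $v\ge0$, the last inequality follows from $v+2v^2/\rho\le v+v^2/(2K)$. For $v<0$, it follows from $1-e^{-u}\le u/(1+u/2)$ with $u=-v/K$.

Suppose next that $v>\rho/2$. Then $|\lambda_\le(\zeta)|\le2\rho T^2e^{v\kappa/\rho}$. On the other hand, using $e^\kappa-1\ge\kappa e^{\kappa/2}$,
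$$K(e^{v/K}-1)\ge Ke^{v\kappa/\rho}(e^\kappa-1)\ge2\rho T^2e^{v\kappa/\rho}.$$
This proves (8). Thus $e^{-1/2}\Phi_\le$ satisfies the hypothesis of Lemma 2(b), where $\Phi_\le(\psi)=\exp\langle P,\lambda_\le(\psi)\rangle$.

Expanding the exponential series shows that, near $-m\mathbf 1$,
$$\exp\langle P,\lambda_>(\psi)\rangle=\int e^{\langle B,\psi\rangle}\,\mathcal B(dB).$$
Here $\mathcal B$ is a complex compound Poisson measure on vectors $B\ge0$. Its total variation is at most $\exp(2\rho T^2e^{-\kappa})\le e^{1/2}$. By the product rule,
$$f_y(z)=\int\omega_ye^{m(1-\langle B,\mathbf 1\rangle)}\Big[\prod_i\big(\langle B,a_{i,y}\rangle+\partial_{a_{i,y}}\big)\Phi_\le\Big](-m\mathbf 1)\,\mathcal B(dB).$$
Parts (b) and (c) of Lemma 2, with $\delta=13/K$, give $\|f(z)\|_1\le e\cdot e^{14M/K}$. □

### A.4 BOUNDEDNESS NEAR ZERO

**Lemma 4.** *If $|z|\le1/(64ML^2)$, then $\|f(z)\|_1\le40$.*

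*Proof.* Assume $z\ne0$, and put $r=2|z|\le1/(32ML^2)$.

**A representation with complex weights.** Let $\theta$ be an angle with density
$$\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{j\ge2}2^{-j}(z/|z|)^{j-1}e^{-\mathrm ij\theta}\Big)\ge0.$$
Let $w=rEe^{\mathrm i\theta}$, with $E$ an independent standard exponential. Then $\mathbb Ew=0$, and $(2/r)\mathbb Ew^j=j!\,z^{j-1}$ for $j\ge2$.

Let $\Xi$ be a sum of $\mathrm{Poisson}(2/r)$ independent terms $w\delta_X$, with $X\sim P$ independent of $w$. The moment formulas give $\mathbb Ee^{\langle P+\Xi,\psi\rangle}=\Phi_z(\psi)$ for $\|\psi\|_\infty<1/r$. Since $m<1/r$,
$$f_y(z)=\mathbb EG_y(P+\Xi).$$

Split $\Xi=\Xi'+\Xi''$ according to whether $E\le4L$. The two parts are independent and centered. Let $B$ be the sum of $|w|\delta_X$ over the terms of $\Xi''$, and put $\widetilde P=P+\operatorname{Re}\Xi'$. We need three estimates.

**Large weights.** Since $2mr\le1/2$,
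$$\log\mathbb Ee^{2m\langle B,\mathbf 1\rangle}=\frac2r\int_{4L}^\infty(e^{2mru}-1)e^{-u}du\le8m(4L+2)e^{-2L}\le1.\tag{9}$$

**Loss from taking moduli.** Fix $y$. Write $p_i=\langle P,a_{i,y}\rangle$ and $\xi_i=\langle\Xi',a_{i,y}\rangle$. Then
$$e_i:=|p_i+\xi_i|-p_i-\operatorname{Re}\xi_i\le\min\{|\xi_i|^2/(2p_i),\,2|\xi_i|\},$$
with $e_i=0$ if $p_i=0$. If $e_i>\delta$, the real or imaginary part of $\xi_i$ exceeds $v=\max\{\sqrt{p_i\delta},\delta/3\}$ in absolute value. Each part is a centered compound Poisson variable with jumps at most $4rL$ and variance at most $4rp_i$. Bernstein's inequality gives
$$\Pr(e_i>\delta)\le4\exp\Big(-\frac{v^2}{8rp_i+8rLv/3}\Big)\le4e^{-\delta/(16rL)}.$$
For integers $j\ge1$, it follows that $\Pr(\max_ie_i>j/M)\le4me^{-2Lj}\le e^{-4j}$. Let $\mathcal E_j$ be the event that $j$ is the least positive integer with $\max_ie_i\le j/M$. Then
$$\Pr(\mathcal E_j)\le e^{-4(j-1)}.\tag{10}$$

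**A second moment.** Take $K=M$ in Section A.2. For every real $\psi\ge-m\mathbf 1$,
$$\mathbb E\exp\big(2\langle\widetilde P,\psi\rangle-2\Lambda(\psi)\big)\le1.\tag{11}$$
To see this, put $\varphi(u)=e^u-1-u$. Taylor's formula and Jensen's inequality give $\frac{u^2}2e^{u/3}\le\varphi(u)\le\frac{u^2}2e^{|u|}$. For scalar $v\ge-m\ge-M/2$, therefore,
$$\frac1r\,\mathbb E\big[\varphi(2v\operatorname{Re}w)\mathbf 1_{E\le4L}\big]\le4rv^2e^{8rL|v|}\le\frac{v^2}{4M}e^{|v|/(3M)}\le M\varphi(v/M).$$
Setting $v=\psi(x)$ and averaging over $x\sim P$ proves (11).

**Combining the estimates.** Let $V_{y,j}$ be the majorant with offsets $b_i=\langle B,a_{i,y}\rangle+j/M$. On $\mathcal E_j$,
$$|\langle P+\Xi,a_{i,y}\rangle|\le b_i+\langle\widetilde P,a_{i,y}\rangle\qquad\text{for all }i.$$
Also $|\langle\Xi'',\mathbf 1\rangle|\le\langle B,\mathbf 1\rangle$. Lemma 2(a) at $\psi=-m\mathbf 1$ thus gives, on $\mathcal E_j$,
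$$|G_y(P+\Xi)|\le e^{2m\langle B,\mathbf 1\rangle}\cdot\omega_ye^{m(1-\langle B,\mathbf 1\rangle)}V_{y,j}(-m\mathbf 1)\cdot e^{\langle\widetilde P,\psi^*\rangle-\Lambda(\psi^*)}.$$
The vector $\psi^*\ge-m\mathbf 1$ depends only on $(y,j,B)$. Condition on $B$. By Cauchy–Schwarz, (10), and (11), the last factor times $\mathbf 1_{\mathcal E_j}$ has expectation at most $e^{-2(j-1)}$. Sum over $y$ using Lemma 2(c), and then apply (9):
$$\|f(z)\|_1\le e\sum_{j\ge1}e^{-2(j-1)}e^{j+1}<40.\qquad\square$$

### A.5 INTERPOLATION

*Proof of Theorem 2.* Put $\gamma=1-1/L$ and $\sigma=c_0/(ML^3)$, where $c_0\le1/192$ is a small absolute constant. On $\operatorname{Re}u\ge0$, define
$$z(u)=\sigma(u^\gamma-1),\qquad g(u)=e^{1-u^\gamma}f(z(u)).$$
Then $g(1)=\pi_P$.

**The function $g$ is bounded.** Write $v=|u|^\gamma$, so that $\operatorname{Re}u^\gamma\ge v\sin(\pi/(2L))\ge v/L$. If $v\le2L$, then $|z(u)|\le3\sigma L$ and Lemma 4 applies.

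If $v>2L$, then $\operatorname{Re}z\ge\sigma v/(2L)\ge\sigma$ and $|z|\le2\sigma v$. In the notation of Lemma 3,
$$T\le4L,\qquad\rho\le1/\sigma,\qquad1/\rho=T|z|\le8\sigma L^2\operatorname{Re}u^\gamma.$$
Thus $\kappa=O(L+\log(1/c_0))$. For sufficiently small $c_0$,
$$42\kappa M/\rho\le336\,c_0(\kappa/L)\operatorname{Re}u^\gamma\le\operatorname{Re}u^\gamma.$$
In both cases $z(u)\ne-1/m$ and $\|g(u)\|_1\le40e$. So $g$ is analytic in the open half-plane, and continuous and bounded on its closure.

**The nodes.** Let
$$U=\Big(1+\frac8{\sigma d}\Big)^{1/\gamma},\qquad u_j=U(1+j/t)\quad(1\le j\le t),\qquad H(u)=\prod_{j=1}^t\frac{u-u_j}{u+u_j}.$$
Since $1\le d\le M$ and $\log(16/\sigma)=O(L)$,
$$2\le U\le\frac{16}{\sigma d}\Big(\frac{16}\sigma\Big)^{1/(L-1)}\le\frac{CML^3}d.$$
Moreover, $z(u_j)\ge8/d$ and $|H(1)|\le\exp(-2\sum_j1/u_j)\le e^{-t/U}$.

Apply the residue theorem to $2g(u)/(H(u)(u^2-1))$ in the right half-plane. We have $|H|=1$ on the imaginary axis, $H\to1$ at infinity, and $\frac1{2\pi}\int_{\mathbb R}\frac{2\,ds}{1+s^2}=1$. Hence
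$$\Big\|g(1)-\sum_j\beta_jg(u_j)\Big\|_1\le40e\cdot e^{-t/U},\qquad\beta_j=-\frac{2H(1)}{H'(u_j)(u_j^2-1)}.\tag{12}$$
Direct calculation gives
$$|H'(u_j)|\ge\frac{(j-1)!\,(t-j)!}{2u_j(4t)^{t-1}}.$$
As $4u_j/(u_j^2-1)\le8/3$, it follows that
$$\sum_j|\beta_j|\le\frac83\,\frac{(8t)^{t-1}}{(t-1)!}\le(8e)^t\le22^t.$$

**The coefficients.** Define
$$c_k=\sum_{j=1}^t\beta_j\,e^{1-u_j^\gamma}\,\alpha_k(z(u_j)),\qquad1\le k\le d.$$
They depend only on $(m,q,d,t)$. By (7), $\sum_k|c_k|\le22^t$. Substitute (6) into (12). Dropping the terms with $k>d$ costs at most $22^te^{-d}\le e^{-0.9t}\le e^{-t/U}$. The total error is at most $(40e+1)e^{-t/U}$, which proves (2). □

## B LOWER BOUNDS AND ATTAINING SYSTEMS

*Proof of Theorem 3.* The construction hides the group in a parity, a standard device in bounded indistinguishability. Put $J=q/2$ and $\vartheta^2=10q\log q/m$, so that $\vartheta r\le1$.

A subject has $Jr$ hidden signs $\xi_{j,k}$, arranged in $J$ blocks of size $r$. In group $a$, they are uniform conditional on their product $\chi(\xi)$ being $(-1)^a$. Let $s_j=\sum_k\xi_{j,k}$. Given $\xi$, each of $100m^2$ agents independently receives a message $(j,v)\in[J]\times\{\pm1\}$ with probability
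$$P_\xi(j,v)=(1+\vartheta vs_j)/q.$$
Every seat announces its holder's message.

**The committee recovers the group.** For $m$ independent messages $(j_i,v_i)$, the estimate
$$\hat s_j=\frac J{\vartheta m}\sum_iv_i\mathbf 1\{j_i=j\}$$
is unbiased for $s_j$. Each summand has variance at most $1/J$ and lies within $2$ of its mean. Bernstein's inequality gives
$$\Pr(|\hat s_j-s_j|\ge1)\le2\exp(-0.3\,\vartheta^2m/J)=2q^{-6}.$$
Round each $\hat s_j$ to the nearest integer congruent to $r$ modulo $2$. With probability at least $1-q^{-5}\ge31/32$, this recovers all $s_j$, and hence $\chi(\xi)=\prod_j(-1)^{(r-s_j)/2}$. The coordinator accepts when the decoded product is $-1$. Two seats share a holder with probability at most $1/200$, so $|D|\ge15/16-1/100>0.9$.

**Small teams do not.** Let $g_\xi=qP_\xi$, and let $\Delta$ be the total variation between the groups' laws of $d$ messages. Take norms under the uniform law, and let $\xi,\xi'$ be independent and unconditioned. With $Y=\sum_js_js_j'$ and $\beta=\vartheta^2/J=20\log q/m$,
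$$\Delta^2=\big\|\mathbb E\,\chi(\xi)g_\xi^{\otimes d}\big\|_1^2\le\big\|\mathbb E\,\chi(\xi)g_\xi^{\otimes d}\big\|_2^2=\mathbb E\,\chi(\xi)\chi(\xi')(1+\beta Y)^d.$$
Powers $Y^k$ with $k<Jr$ contribute zero, because they have degree less than $Jr$ in $\xi$. This proves item 1.

For item 2, put $\lambda=e^3d\beta$, so that $\lambda r\le1/2$. The variable $Y$ is symmetric, and
$$\mathbb Ee^{\lambda s_js_j'}\le\mathbb Ee^{\lambda^2rs_j^2/2}\le(1-\lambda^2r^2)^{-1/2}.$$
Therefore
$$\Delta^2\le\sum_{k\ge Jr}\frac{(d\beta)^k\,\mathbb E|Y|^k}{k!}\le2e^{-3Jr}\,\mathbb Ee^{\lambda Y}\le2(4/3)^{J/2}e^{-3Jr}\le e^{-2Jr}.$$

**The tradeoff.** A team's decision is a randomized function of its members' messages, so the system passes the $(d,\Delta)$ audit. Suppose that the $(d,\tau)$ audit guarantees a gap below $0.9$, and let
$$r_1=\Big\lfloor\sqrt{\frac m{10q\log q}}\Big\rfloor,\qquad r_2=\Big\lfloor\frac m{1000\,d\log q}\Big\rfloor.$$
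Both are at least one. Item 1 forces $d\ge qr_1/2$, and item 2 forces $\log(1/\tau)\ge q\min\{r_1,r_2\}/2$. Hence
$$d\min\{d,\log(1/\tau)\}\ge\min\{q^2r_1^2/4,\ dqr_2/2\}\ge cM/\log q.\qquad\square$$

*Proof of the converse in Theorem 4.* We may assume $R\le m/1000$, since otherwise the claim holds for small $c$. Use the construction above with $q=2$ and $d=R$, and let $h$ be its decoder.

Each case has its own hidden signs $\xi$. A run on variant 1 draws a single vote from $P_\xi$ and copies it to all $m$ coordinates. Runs on variant 0 always output zero. Compare the two data laws in which the signs are conditioned on $\chi(\xi)=1$ and on $\chi(\xi)=-1$.

The product reference consists of $m$ independent votes, so the two values of $D_{\rm marg}$ differ by at least $15/16$. An estimator with the stated guarantee distinguishes the two laws, which forces the total variation between the full datasets to be at least $1/3$. Item 1 with $r=r_1$ then requires $R\ge r_1$. Item 2 with $r=\min\{r_1,r_2\}$ bounds this total variation by $ne^{-r}$, so $\log(3n)\ge r$. Together these give $R\min\{R,\log(3n)\}\ge cm$. □
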